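# Minimax Rates for Switching Coefficients in Ordinary Differential Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

The parameters of an ordinary differential equation (ODE) are often modeled as constant within stable stages and as changing between them. For this model, Li, Zhu and Wang (2015) gave a conditional error bound whose explicit dependence on the number $p$ of grid points is logarithmic. We study how far bounds of this kind can go when all states are observed with Gaussian noise at $n$ equally spaced times in a fixed interval. For coefficients that enter one equation linearly, we find the exact order of the minimax mean integrated square error, under conditions on the zeros of a Wronskian. For the Lotka–Volterra and FitzHugh–Nagumo models with at most $S\ge2$ changes, on a region that contains a cycle and no equilibrium, the order is $\min\{1,Sn^{-1/7},Sp^6/n\}$. When $p\ge n$, uniformly consistent estimation in these two models is thus possible exactly when $S=o(n^{1/7})$, and a fixed bound on the total variation of the parameters improves the risk by at most a factor of order $\log^2S$. The exponent has a nonlinear cause: switching one parameter can hold the system in states that hide the others. In a cyclic chain of species, the damage grows with the distance between the switching parameter and the equation of interest.

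**Keywords:** Change point; Minimax lower bound; Moment matching; Time-varying parameter; Wronskian

## 1 Introduction

ODE models with constant parameters are easy to interpret, but real systems are disturbed from time to time. A natural compromise lets the parameters change occasionally and keeps them constant otherwise. It is then important to know how many changes a data set can support.

Suppose that the state vector $X=(X_1,\ldots,X_m)^T$ satisfies

$$\frac{dX}{dt}=F\{X(t),\theta(t)\},\qquad 0\le t\le1, \tag{1}$$

where $F$ is known, and that we observe

$$Y_i=X(i/n)+\varepsilon_i,\qquad i=1,\ldots,n, \tag{2}$$

with independent $N(0,\sigma^2I_m)$ errors.

Li, Zhu and Wang (2015) expanded $\theta(\cdot)$ in $p$ basis functions and added a total variation penalty to the parameter cascade of Ramsay et al. (2007). For one state and one parameter, they proved an error bound proportional to $S_p\{\log(p)/n\}^{1/2}$, where $S_p$ counts the nonzero differences of the parameter curve. Its constant involves a restricted eigenvalue and the basis. They suggested that a large $p$ may do little harm, and that $S_p$ could be of order $n^{1/5}$. Their simulations used the FitzHugh–Nagumo and Lotka–Volterra models, where a single equation has more than one varying coefficient.

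Other available results fall into two categories. The first concerns change points. Boysen et al. (2009) and Frick et al. (2014) obtained root-$n$ rates for a fixed step function in inverse regression. Zhang and Yao (2026) localized a growing number of changes in an ODE, assuming that the Gram matrices of the sensitivities are uniformly well conditioned on all windows. That assumption suits an expanding time horizon, but fails on short windows of a fixed one. Shen et al. (2022) found minimax rates for piecewise polynomial regression functions, which correspond here to $X$ rather than $\theta$.

The second category concerns nonparametric lower bounds. Schötz and Siebel (2024) treated an unknown smooth vector field. Gaïffas (2005) and Pensky (2013) showed how rates deteriorate when a design or an operator degenerates at given points. In (1), the degenerate points are not given. The unknown parameter curve decides where they are and how many there are.

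Take the Lotka–Volterra equations $(\log H)'=a-bL$ and $(\log L)'=-c+dH$. On a window of length $w$, only the variation of $L$ separates $a$ from $b$. This variation is usually of order $w$, and it drops to $w^2$ at a turning point of $L$. With constant parameters there are two turning points per cycle. One small change of $c$ per window, however, can put a turning point in every window. We show that this lowers the threshold for the number of changes from $n^{1/5}$ to $n^{1/7}$.

In this paper, we turn that observation into matching upper and lower bounds in $(n,S,p)$, governed by three integers that are found by differentiating $F$. We also show that, in both of the above models, bounding the total variation does not change the exponents on a fine grid.

Section 2 describes the estimator that gives our upper bounds. Section 3 states the general results, and Section 4 applies them to three systems. Section 5 is a short summary. The remaining proofs are in the supplementary material that follows it.

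## 2 Estimation Procedure

### 2.1 Set-up and notation

The vector $\theta$ lists the *free* parameters; known parameters are absorbed in $F$. It takes values in a compact box $\Theta$ with nonempty interior. We assume that the first equation has the form

$$F_1(x,\theta)=f(x)+\beta^Tg(x),\qquad g=(g_1,\ldots,g_q)^T, \tag{3}$$

where $\beta$ consists of the first $q\ge1$ coordinates of $\theta$. Its range is denoted by $\Theta_\beta$.

Fix a compact set $\mathscr K\subset\mathbb R^m$. Let $\mathscr C(S,p)$ be the set of pairs $\{X(0),\theta(\cdot)\}$ such that $\theta$ is a $\Theta$-valued step function with at most $S$ jump times, these times are multiples of $1/p$, and the solution of (1) stays in $\mathscr K$. The value $p=\infty$ means that the jump times are unrestricted. Throughout, $2\le S<p\le\infty$. The minimax risk is

$$\mathscr R(n,S,p)=\inf_{\hat\beta}\ \sup_{\mathscr C(S,p)}\mathrm E\int_0^1|\hat\beta(t)-\beta(t)|^2dt .$$

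We write $\mathscr R_\tau(n,S,p)$ for the same quantity under the additional constraint that the total variation $\mathrm{TV}(\theta)$, summed over coordinates, is at most $\tau$.

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $F,\mathscr K,\Theta,\sigma$ and $\tau$, but not on $n,S,p$. We multiply $F$ by a smooth cutoff in $x$ that equals one near $\mathscr K$. This leaves the class unchanged and makes all derivatives bounded.

### 2.2 Algorithm

We fit constant coefficients on short windows by integral matching, in the manner of Brunel et al. (2014) and Dattner and Klaassen (2015).

- **Smoothing step.** Divide $[0,1]$ into $\lfloor\sqrt n\rfloor$ equal bins. On each bin, let $\hat X$ be the average of the observations in it.

- **Matching step.** Divide $[0,1]$ into windows $J=[t_J,t_J+w)$. Put $\varphi(x)=x(1-x)(1,x,\ldots,x^D)^T$ and $\varphi_J(t)=w^{-1}\varphi\{(t-t_J)/w\}$. Compute
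$$\hat z_J=-\int_J\varphi_J'\hat X_1-\int_J\varphi_Jf(\hat X),\qquad \hat M_J=\int_J\varphi_Jg(\hat X)^T .$$
On $J$, estimate $\beta$ by a minimizer $\hat\beta_J$ of $|\hat z_J-\hat M_J\beta|$ over $\Theta_\beta$.

### 2.3 Tuning parameter selection

With the integers $\nu,A,B$ defined in Section 3.1, take $D=q-1+\nu$ and

$$w_*=(nS^{B-A})^{-1/B},\qquad \frac1w=\begin{cases}P_0\,p,&p\le1/w_*,\\ P_0\lceil1/w_*\rceil,&p>1/w_*,\end{cases} \tag{4}$$

where $P_0$ is a sufficiently large fixed integer. When $A=B$, this choice does not require knowledge of $S$.

## 3 Theoretical Results

### 3.1 Set-up and notation

For a function $h(x,\theta)$, let $\mathscr Lh=F^T\nabla_xh$. This is its time derivative along a solution with constant parameters. Define the Wronskian of the regressors and its derivatives by

$$W_0=\det(g,\mathscr Lg,\ldots,\mathscr L^{q-1}g),\qquad W_k=\mathscr L^kW_0 .$$

Our assumptions involve integers $\nu\ge1$ and $0\le j\le\nu$.

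**(A1)** $F$ is infinitely differentiable, (3) holds, and $\beta$ does not enter the other equations.

**(A2)** $W_0,\ldots,W_\nu$ have no common zero on $\mathscr K\times\Theta$.

**(A3)** There is a point $(x^*,\theta^*)$, with $\theta^*$ interior to $\Theta$, at which $W_0=\cdots=W_{\nu-1}=0$. If $q\ge2$, the Wronskian of $g_1,\ldots,g_{q-1}$ is nonzero there. The solution $X^*$ with initial value $x^*$ and constant parameter $\theta^*$ stays in the interior of $\mathscr K$ on $[0,1]$.

**(A4)** (a) If $j\ge1$, there is a coordinate $u$ of $\theta$ such that $W_0,\ldots,W_{j-2}$ do not depend on $u$, and $\partial W_{j-1}/\partial u\ne0$ at $(x^*,\theta^*)$.

(b) If $j<\nu$, there is a smooth $h(x)$ with $|h|\lesssim\max_{k\le j}|W_k|$ on $\mathscr K\times\Theta$, such that $h,\ldots,\mathscr L^{\nu-j-1}h$ do not depend on $\theta$, and $h,\ldots,\mathscr L^{\nu-j}h$ have no common zero on $\mathscr Z\times\Theta$. Here $\mathscr Z$ is the set of $x\in\mathscr K$ at which $W_0=\cdots=W_j=0$ for some parameter in $\Theta$.

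Thus $\nu$ is the highest order to which the Wronskian can vanish at one instant, while $j$ is the order that switching can sustain. Assumption (A4a) is a relative degree condition of the kind used in nonlinear control (Isidori, 1995). Assumption (A4b) rules out sustaining a higher order. For example, if the Wronskian has only simple zeros and some parameter moves the zero in (A3) to first order, then $\nu=j=1$. We put

$$A=2(q+j)+1,\qquad B=2(q+\nu)+1 .$$

### 3.2 Main results

The first lemma relates the precision on a window to the Wronskian.

**Lemma 1** *Assume (A1) and (A2), and let $w$ be below a sufficiently small constant. Along a solution in $\mathscr K$, put $\Lambda(t)=\max_{k\le\nu}w^k|W_k\{X(t),\theta(t)\}|$. If $\theta$ is constant on a window $J$, then for every $t\in J$,*

$$\mathrm E|\hat\beta_J-\beta(t)|^2\lesssim\min\Big\{1,\frac1{nw^{2q+1}\Lambda(t)^2}\Big\}. \tag{5}$$

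The second lemma shows that switching can keep the Wronskian small on many consecutive windows.

**Lemma 2** *Assume (A1), (A3) and (A4a). There is $r_0\in(0,1)$ with the following property. Let $s\ge1$ be an integer and $r=sw\le r_0$. Then there is a parameter curve $\bar\theta$, constant on each cell $[lw,(l+1)w)$ with $l<s$ and equal to $\theta^*$ on $[r,1]$, whose solution $\bar X$ from $x^*$ satisfies*

$$|W_0\{\bar X(t),\bar\theta(t)\}|\lesssim w^jr^{\nu-j},\qquad0\le t<r. \tag{6}$$

*Moreover, $|\bar\theta-\theta^*|\lesssim r$, and the values of $\bar\theta$ on adjacent cells differ by $O(w)$.*

These lemmas lead to the exact rate.

**Theorem 1** *Assume (A1)–(A4). For all $n\ge1$ and $2\le S<p\le\infty$,*

$$\mathscr R(n,S,p)\asymp\begin{cases}\min\Big\{1,\ Sn^{-1/B},\ \dfrac{Sp^{B-1}}n\Big\},&j=\nu,\\[3mm] \min\Big\{1,\ \Big(\dfrac{S^A}n\Big)^{1/B},\ \Big(\dfrac{p^A}n\Big)^{1/(B-A)},\ \dfrac{p^{B-1}}n\Big\},&j<\nu.\end{cases} \tag{7}$$

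*The estimator of Section 2 attains this rate. In particular, for $p\ge n$ the risk is of order $\min\{1,(S^A/n)^{1/B}\}$, and it tends to zero if and only if $S=o(n^{1/A})$.*

No logarithm appears in (7). The curves in our lower bound share their initial value, their possible jump times and all parameters other than $\beta$. Revealing these to the statistician would therefore not improve the rate.

Those curves can have total variation of order $S$, so one might hope that a total variation constraint would exclude the difficulty. The next theorem shows that it does not.

**Theorem 2** *Assume (A1)–(A4) with $q\ge2$ and $q+j\ge3$. Fix $\tau>0$. For $p\ge n$ and $2\le S<p$,*

$$\min\Big\{1,\frac{(S^A/n)^{1/B}}{\log^2S}\Big\}\lesssim\mathscr R_\tau(n,S,p)\lesssim\min\{1,(S^A/n)^{1/B}\}. \tag{8}$$

In the proof, one coefficient is shifted by a fixed amount over a whole interval. Many tiny jumps of another coefficient, at random times, conceal the shift.

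Step functions are B-splines of order one. For $p\ge n$, both lower bounds also hold when the jumps are replaced by smooth B-spline transitions of any fixed order, with $O(S)$ nonzero differences in the sense of Li, Zhu and Wang (2015); see Section S.7.

## 4 Examples

For the two planar models we assume the following condition.

**(C)** $\mathscr K$ contains no equilibrium for any $\theta\in\Theta$, and its interior contains a periodic orbit for some $\theta^*$ interior to $\Theta$.

A thin neighborhood of a cycle and a small parameter box satisfy (C). Equilibria have to be excluded because, at an equilibrium, two coefficients of one equation cannot be separated even without noise.

### 4.1 The FitzHugh–Nagumo model

The equations are

$$\frac{dV}{dt}=c\Big(V-\frac{V^3}3+R\Big),\qquad\frac{dR}{dt}=-\frac1c(V-a+bR),\qquad c>0 .$$

**Corollary 1** *Assume (C), with $a,b$ free and $c$ either known or free. The minimax risk for the free parameters is of order*

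$$\min\{1,\ Sn^{-1/7},\ Sp^6/n\}. \tag{9}$$

*For $p\ge n$, (8) holds with $A=B=7$.*

For known $c$, take the equation for $R$ as the first one, with $g=(1,-R)^T/c$. Then $W_0=-R'/c^2=(V-a+bR)/c^3$. At a zero of $W_0$ we have $W_1=V'/c^3$, which is nonzero by (C). A maximum of $R$ on the cycle gives (A3), and $\partial W_0/\partial a\ne0$. Hence $(q,\nu,j)=(2,1,1)$. Freeing $c$ can only increase the risk, and Section S.6 gives the matching upper bound.

### 4.2 The Lotka–Volterra model

With positive parameters and $\mathscr K\subset(0,\infty)^2$, consider

$$\frac{dH}{dt}=aH-bHL,\qquad\frac{dL}{dt}=-cL+dHL .$$

**Corollary 2** *Assume (C), with $\beta=(a,b)^T$ free. If $c$ and $d$ are known, then*

$$\mathscr R(n,S,p)\asymp\min\{1,\ (S^5/n)^{1/7},\ (p^5/n)^{1/2},\ p^6/n\}.$$

*If at least one of $c,d$ is free, the risk is of order (9), and for $p\ge n$, (8) holds with $A=B=7$.*

Here $g=(H,-HL)^T$ and $W_0=H^2L(c-dH)$. At a zero of $W_0$, (C) gives $W_1=-dH^2LH'\ne0$. Thus $\nu=1$, and a maximum of $L$ on the cycle gives (A3). If $c$ or $d$ is free, then $j=1$. Otherwise (A4b) holds with $j=0$ and $h=W_0$. When all four parameters are free, the same argument applies to $(c,d)$, so (9) is the rate for the whole vector.

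These corollaries do not contradict the theorem of Li, Zhu and Wang (2015), but they limit its extension to the two models. A risk bound $C_pS^2\log(p)/n$ that holds over $\mathscr C(S,p)$ for all $n$ and $S$ must have $C_p\gtrsim p^6/\log p$. For $p\ge n$ and $S\asymp n^{1/5}$, no estimator is uniformly consistent when all parameters are free, even if their total variation is bounded by an arbitrarily small constant.

### 4.3 A cyclic chain of species

For $m\ge2$, with indices modulo $m$, let

$$\frac{dX_l}{dt}=X_l\gamma_l,\qquad\gamma_l=a_l+b_lX_{l+1},$$

where the $b_l$ are bounded away from zero. Suppose that $\mathscr K\subset(0,\infty)^m$ contains no equilibrium for any $\theta\in\Theta$. Suppose also that, for some interior $\theta^*$, the interior of $\mathscr K$ contains a solution on $[0,1]$ that starts from a positive equilibrium with only $X_2$ displaced. A thin neighborhood of such a solution and a small box satisfy both conditions.

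**Corollary 3** *Under these conditions, let $\beta=(a_1,b_1)^T$ be free, and let $\ell\in\{1,\ldots,m\}$ be the last equation that has a free parameter. Then (7) holds with $(q,\nu,j)=(2,m-1,\ell-1)$. In particular, for $p\ge n$,*

$$\mathscr R(n,S,p)\asymp\min\big\{1,\ (S^{2\ell+3}/n)^{1/(2m+3)}\big\}.$$

A single additional free parameter in equation $\ell$ thus lowers the threshold for $S$ from $n^{1/5}$ to $n^{1/(2\ell+3)}$. The longer the chain through which it acts, the more harm it does.

To verify the assumptions, note that $W_0=X_1^2X_2\gamma_2$ and $\mathscr L\gamma_l=b_lX_{l+1}\gamma_{l+1}$. By induction, $W_k$ is a combination of $\gamma_2,\ldots,\gamma_{k+2}$ in which the last coefficient never vanishes. The coefficients involve only the states $X_1,\ldots,X_{k+2}$ and the parameters of equations $1,\ldots,k+1$. This gives (A2), (A3) and (A4a).

For $\ell<m$, take $h=\gamma_{\ell+1}$. The triangular relations give $|h|\lesssim\max_{k\le\ell-1}|W_k|$. For $k<m-\ell$, the function $\mathscr L^kh$ involves only the known parameters of equations $\ell+1,\ldots,m$. At a common zero $(x,\theta)$ of $h,\ldots,\mathscr L^{m-\ell}h$ we have $\gamma_{\ell+1}=\cdots=\gamma_m=\gamma_1=0$. If $x\in\mathscr Z$, then $\gamma_2=\cdots=\gamma_\ell=0$ at $(x,\theta')$ for some $\theta'\in\Theta$. Taking the parameters of equations $2,\ldots,\ell$ from $\theta'$ and the rest from $\theta$ would make $x$ an equilibrium. Hence (A4b) holds.

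## 5 Summary

Under (A1)–(A4), we have determined the minimax risk for switching coefficients as a function of the sample size, the number of changes and the grid size. The threshold for the number of changes depends on the number of coefficients in the equation and on the order of degeneracy that switching can sustain. Under the conditions of Theorem 2, a total variation constraint affects only logarithmic factors.

These are worst-case results, and a fixed curve with long stages may be estimated much faster. We have not determined the exact logarithmic factor in (8), or whether a total variation penalized estimator attains (7). Partially observed systems and Wronskians without zeros are outside our assumptions.

## Supplementary Material

### S.1 Proof of Lemma 1

Let $z_J$ and $M_J$ be defined as in Section 2.2, with $X$ in place of $\hat X$. Integration by parts gives $z_J=M_J\beta$.

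Let $\chi$ have bounded first and second derivatives. Since $X$ is Lipschitz, both the bias and the variance of $\chi\{\hat X(t)\}$ are $O(n^{-1/2})$. Different bins are independent and have length $O(n^{-1/2})$. The Cauchy–Schwarz inequality on each bin therefore gives, for any weight $\psi$,

$$\mathrm E\Big[\int\psi\{\chi(\hat X)-\chi(X)\}\Big]^2\lesssim\frac1n\Big(\int|\psi|\Big)^2+\frac1n\int\psi^2 .$$

Hence $\mathrm E|\hat z_J-z_J|^2+\mathrm E\|\hat M_J-M_J\|^2\lesssim1/(nw^3)$. The minimizing property of $\hat\beta_J$ and the boundedness of $\Theta$ give

$$|M_J(\hat\beta_J-\beta)|\lesssim|\hat z_J-z_J|+\|\hat M_J-M_J\|. \tag{10}$$

It remains to show that, for every unit vector $v$,

$$|M_Jv|\gtrsim w^{q-1}\Lambda(t). \tag{11}$$

Put $y=v^Tg(X)$. Complete $v$ to an orthonormal basis and expand the Wronskian in that basis. This writes $W_0$ as a combination of $y,\ldots,y^{(q-1)}$ whose coefficients have bounded derivatives on $J$. Differentiating $k$ times gives $|W_k|\lesssim\max_{l\le q-1+k}|y^{(l)}|$. With (A2),

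$$\max_{l\le D}w^l|y^{(l)}(t)|\gtrsim w^{q-1}\Lambda(t)\gtrsim w^D .$$

The map $P\mapsto|\int_0^1\varphi P|$ is a norm on polynomials of degree at most $D$. Taylor expansion of $y$ at $t$ and equivalence of norms give

$$|M_Jv|=\Big|\int_J\varphi_Jy\Big|\ge C^{-1}\max_{l\le D}w^l|y^{(l)}(t)|-Cw^{D+1}.$$

For small $w$ the last term is absorbed, which proves (11). The argument does not use the absence of $\beta$ from the other equations. ∎

### S.2 Proof of the upper bound in Theorem 1

We use a standard sublevel set inequality (see Carbery et al., 1999). If $k\ge1$, $y^{(k-1)}$ is Lipschitz on an interval, and $y^{(k)}\ge1$ almost everywhere, then

$$|\{t:|y(t)|\le x\}|\le C_kx^{1/k}. \tag{12}$$

Indeed, a set of measure $\mu$ contains $k+1$ points with gaps at least $\mu/(2k)$. The $k$th divided difference of $y$ at such points of the sublevel set is at least $1/k!$ and is $O(x\mu^{-k})$.

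Let $\Xi(w)$ be the integral over $[0,1]$ of the right side of (5). The risk is $O\{Sw+\Xi(w)\}$. The term $Sw$ is absent when $1/w$ is a multiple of $p$, because then $\theta$ is constant on every window.

*Case $j=\nu$.* By (A2), each stable stage splits into a bounded number of intervals, on each of which one of $W_0,\ldots,W_\nu$ has constant sign and is bounded away from zero. By (12), $|\{t:|W_0|\le x\}|\lesssim Sx^{1/\nu}$. Since also $\Lambda\gtrsim w^\nu$, the increasing rearrangement of $\Lambda$ is at least a constant times $\max(w,t/S)^\nu$. Thus

$$\Xi(w)\lesssim\int_0^\infty\frac{dt}{nw^{2q+1}\max(w,t/S)^{2\nu}}\lesssim\frac S{nw^{B-1}}. \tag{13}$$

*Case $j<\nu$.* Put $E=\max_{k\le j}|W_k|$. Each point of $\mathscr K\setminus\mathscr Z$ has a neighborhood on which $E$ is bounded away from zero for all $\theta$. By (A4b) and the connectedness of $\Theta$, each point of $\mathscr Z$ has a neighborhood on which some $\mathscr L^kh$, $k\le\nu-j$, has one sign and is bounded away from zero for all $\theta$.

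By compactness and bounded speed, $[0,1]$ splits into a bounded number of intervals, each mapped by $X$ into one such neighborhood. The derivatives of $h\{X(t)\}$ of order below $\nu-j$ are Lipschitz even across jumps of $\theta$. Hence (12) and $|h|\lesssim E$ give $|\{t:E\le x\}|\lesssim x^{1/(\nu-j)}$, whatever $S$ is. Now $\Lambda\gtrsim\max(w^\nu,w^jE)$ and $B-A\ge2$, so

$$\Xi(w)\lesssim\int_0^\infty\min\Big\{1,\frac1{nw^A\max(w,t)^{B-A}}\Big\}dt\lesssim\min\Big\{(nw^A)^{-1/(B-A)},\frac1{nw^{B-1}}\Big\}. \tag{14}$$

If $p\le1/w_*$, then (4), (13) and (14) give the terms of (7) that involve $p$, and their minimum is at most $(S^A/n)^{1/B}$. If $p>1/w_*$, both $Sw$ and $\Xi(w)$ are $O\{(S^A/n)^{1/B}\}$, and the terms involving $p$ are at least $(S^A/n)^{1/B}$. The risk is always $O(1)$. ∎

### S.3 Proof of Lemma 2

Along $X^*$, Taylor's formula and (A3) give $|W_k|\lesssim r^{\nu-k}$ on $[0,r]$ for $k\le\nu$. If $j=0$, take $\bar\theta=\theta^*$.

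Let $j\ge1$. We vary only $u$, whose value in $\theta^*$ is $u^*$. The implicit function theorem gives a smooth $U(x,z)$ near $(x^*,0)$ with $W_{j-1}\{x,U(x,z)\}=z$ and $U(x^*,0)=u^*$. Put

$$\xi_l=\big(w^{k-j}W_k\{\bar X(lw)\}\big)_{k=0}^{j-2}.$$

These $W_k$ do not depend on $u$, so they are continuous across jumps, and $\xi_0=0$. On cell $l$ we use the value

$$u_l=U\{\bar X(lw),\,w\kappa^T\xi_l\},$$

for a fixed vector $\kappa$ chosen below. If $j=1$, the vectors are empty and the second argument is zero.

Let $\Omega$ be the supremum of $|W_j|$ over the cells constructed so far. Taylor's formula on a cell gives

$$\xi_{l+1}=(\mathsf T+\mathsf b\kappa^T)\xi_l+O(\Omega),$$

where $\mathsf T$ is upper triangular with $\mathsf T_{kk'}=1/(k'-k)!$, and $\mathsf b_k=1/(j-1-k)!$. The vectors $(\mathsf T-I)^k\mathsf b$, $k\le j-2$, form a triangular basis, so the pair $(\mathsf T,\mathsf b)$ is controllable. For such a pair, the pole-shifting theorem states that $\mathsf T+\mathsf b\kappa^T$ can be given any monic characteristic polynomial of the appropriate degree (Sontag, 1998, Chapter 5). Choose $\kappa$ to make it nilpotent. Then $|\xi_l|\lesssim\Omega$, uniformly in $l$.

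Since $\Omega\lesssim1$ and $|\bar X-x^*|\lesssim r$, induction shows that all $u_l$ are defined and admissible when $r_0$ is small. It also gives $|u_l-u^*|\lesssim r$ and $|u_{l+1}-u_l|\lesssim w$. Another Taylor expansion gives $|W_0|\lesssim w^j\Omega$ on every cell.

It remains to bound $\Omega$. Let $\Delta=\max_l|u_l-u^*|$. Gronwall's inequality gives $|\bar X-X^*|\lesssim r\Delta$. Comparing with $X^*$, and using $u^*=U\{X^*,W_{j-1}(X^*,u^*)\}$, we obtain

$$\Omega\lesssim r^{\nu-j}+\Delta,\qquad\Delta\lesssim r\Delta+w\Omega+r^{\nu-j+1}.$$

For small $r_0$ these inequalities imply $\Omega\lesssim r^{\nu-j}$, which proves (6). ∎

### S.4 Proof of the lower bound in Theorem 1

Two normal laws with covariance $\sigma^2I$ are at $L_1$ distance at most $1/\sigma$ times the distance between their means. Comparing two constant curves whose values of $\beta$ differ by a small multiple of $n^{-1/2}$ therefore gives

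$$\mathscr R\ge\mathscr R_\tau\gtrsim1/n. \tag{15}$$

*Step 1: nearly invisible directions.* Take $\bar\theta,\bar X$ from Lemma 2, decreasing $r_0$ if necessary, and put

$$\eta=w^{q-1+j}r^{\nu-j},\qquad\text{so that}\qquad w^3\eta^2=w^Ar^{B-A}.$$

On a cell $J$, choose $v_J\in\mathbb R^q$ with last coordinate one such that $y_J=v_J^Tg(\bar X)$ satisfies $y_J^{(k)}=0$ at the left endpoint for $0\le k\le q-2$. By (A3) and Cramer's rule, $v_J$ is a smooth function of the state and parameter at that endpoint. Thus $v_J$ is bounded and changes by $O(w)$ between adjacent cells.

The Wronskian of $g_1,\ldots,g_{q-1},y_J$ equals $W_0$. This is a linear differential equation of order $q-1$ for $y_J$, with zero initial data and leading coefficient bounded away from zero. By (6) and Gronwall's inequality,

$$|y_J^{(k)}|\lesssim\eta w^{-k}\quad\text{on }J,\qquad0\le k\le q-1. \tag{16}$$

For $q=1$ this is just (6).

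Suppose that $\theta$ differs from $\bar\theta$ only in $\beta$, and that $X$ is its solution from $x^*$. With $e_1$ the first unit vector, (A1) gives

$$X-\bar X=Ze_1+Q,\quad Z(t)=\int_0^t(\beta-\bar\beta)^Tg(\bar X),\quad Q(t)=\int_0^t\{F(X,\theta)-F(\bar X,\theta)\}. \tag{17}$$

By Gronwall's inequality, $\sup|Q|\lesssim\int_0^1|Z|$. The same holds with any other reference curve in place of $\bar\theta$.

*Step 2: a hypercube.* Let $s\le S$ be even, and let $w\ge1/n$ be a multiple of $1/p$ if $p<\infty$. Join consecutive cells into pairs $I_l=J\cup J'$. Let $\psi_l$ equal $\lambda v_J$ on $J$, $\lambda'v_{J'}$ on $J'$, and zero elsewhere, where

$$\max(|\lambda|,|\lambda'|)=1,\qquad\lambda\int_Jy_J+\lambda'\int_{J'}y_{J'}=0 .$$

For $\omega\in\{0,1\}^{s/2}$, set $\beta^\omega=\bar\beta+\alpha\sum_l\omega_l\psi_l$. The resulting parameter curves are uniformly within $O(\alpha+r)$ of $\theta^*$. For small $\alpha$ and $r_0$, they belong to $\mathscr C(S,p)$.

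Put $\delta=\alpha w\eta$. By (16) and (17), $|X^\omega-\bar X|\lesssim\delta$ for every $\omega$. Now let $\omega$ and $\omega'$ differ only in coordinate $l$, and apply (17) with $X^{\omega'}$ as the reference. The function $Z$ is zero before $I_l$, is $O(\delta)$ on $I_l$, and is $O(w\delta)$ afterwards. Hence $|X^\omega-X^{\omega'}|\lesssim\delta\mathbb I_{I_l}+w\delta$, and

$$\sum_i|X^\omega(i/n)-X^{\omega'}(i/n)|^2\lesssim nw\delta^2=\alpha^2ns^{B-A}w^B .$$

Take $\alpha^2$ to be a small multiple of $\min\{1,1/(ns^{B-A}w^B)\}$. Neighboring laws are then at $L_1$ distance at most one. In that situation, Assouad's lemma (Tsybakov, 2009, Theorem 2.12) states that every estimator of $\omega$ has maximal expected Hamming loss at least one quarter of the dimension. Since $\int|\psi_l|^2\ge w$,

$$\mathscr R\gtrsim\Phi(s,w):=sw\min\Big\{1,\frac1{ns^{B-A}w^B}\Big\}. \tag{18}$$

*Step 3: choice of $s$ and $w$.* Inequality (18) extends to all real $1\le s\le S$ and $w\ge\max(1/p,1/n)$ with $sw\le1$. If $w\le r_0/8$, round $w$ up to the grid and replace $s$ by $2\lceil r_0s/8\rceil$. The new pair is admissible, and $\Phi$ changes by a bounded factor. If $w>r_0/8$, then $\Phi\lesssim1/n$ and (15) applies.

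For $j=\nu$, take $w=\max(1/p,n^{-1/B})$ and $s=\min(S,1/w)$. Then $\Phi$ equals $Sp^{B-1}/n$ or $\min(1,Sn^{-1/B})$.

For $j<\nu$ and $p^B\le n$, take $s=1$ and $w=1/p$, which gives $\Phi=p^{B-1}/n$. For $j<\nu$ and $p^B>n$, take

$$s=\min\{n^{1/A},\ S,\ (p^B/n)^{1/(B-A)}\},\qquad w=(ns^{B-A})^{-1/B}.$$

Then $w\ge\max(1/p,n^{-1/A})$, and $\Phi=sw=(s^A/n)^{1/B}$ is the minimum of the first three terms in (7). ∎

### S.5 Proof of Theorem 2

The upper bound follows from Theorem 1. For the lower bound we use two priors with matching moments, a method of Lepski et al. (1999) and Cai and Low (2011).

By (15), we may assume that $n$ is large. The risk increases with $S$, and $A\ge7$, so we may also assume $S\le n^{1/5}$. For small constants $r_1$ and $\alpha$, put

$$K=\lceil\log_2S\rceil,\quad s=\Big\lfloor\frac S{K+1}\Big\rfloor,\quad r=r_1\min\Big\{1,\frac{(S^A/n)^{1/B}}{K^2}\Big\},\quad w=\frac rs,\quad\delta=\alpha K^2w\eta .$$

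Then $s\ge1$ and $S/s\le4K$. For large $n$ we have $nw\ge1$ and $K^2w\le1$. Also $\eta\le w^2$, because $q+j\ge3$. Finally,

$$nw\delta^2=\alpha^2K^4nr^B/s^A\lesssim\alpha^2K^{4+A-2B}\le\alpha^2. \tag{19}$$

The constants below do not depend on $K$ or $\alpha$.

*Step 1: the priors.* By (A3), after reordering the first $q-1$ regressors we have $g_1(x^*)\ne0$. Change the first coordinate of each $v_J$ by $O(\eta)$ so that $\int_Jy_J=0$. This preserves (16) and the $O(w)$ bound on differences between adjacent $v_J$.

On a cell $J$ with left endpoint $t_J$, let $\phi=-y_J/g_1(\bar X)$. Draw $t^\circ$ uniformly from $J$ and set

$$\Gamma(t)=\phi(t_J)+w\phi'(t^\circ)\,\mathbb I(t\ge t^\circ)-\Gamma_0,$$

where the random constant $\Gamma_0$ makes $\int_J\Gamma g_1(\bar X)=0$. The first two terms have mean $\phi(t)$, and $\int_J\phi g_1(\bar X)=0$, so $\mathrm E\Gamma_0=0$. Thus $\Gamma$ is a step function with at most one jump, $\mathrm E\Gamma=\phi$, and $|\Gamma|\lesssim\eta$.

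Bernstein's inequality states that $|P'(0)|\le K\sup_{[-1,1]}|P|$ for polynomials of degree at most $K$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\mu$ on $[-1,1]$ with $\|\mu\|\le K$ and $\int P\,d\mu=P'(0)$ for all such $P$. We may take $\mu$ to be odd. For $\iota\in\{0,1\}$, let $\zeta$ be $\|\mu\|$ times a draw from the probability measure $(|\mu|+\iota\mu)/\|\mu\|$. Then $|\zeta|\le K$ and $\mathrm E\zeta=\iota$, while the moments of orders $2,\ldots,K$ do not depend on $\iota$.

Let $N$ be the number of fixed points of a uniform random permutation of $K$ symbols. Then $N\le K$, and its first $K$ factorial moments equal one, as for a Poisson variable with mean one.

Under prior $\iota$, we change $\bar\theta$ on each cell $J$ by setting

$$\beta=\bar\beta+\iota\alpha v_J+\alpha\sum_{l=1}^N\zeta_l\Gamma_l\,(1,0,\ldots,0)^T. \tag{20}$$

All draws are independent, within and between cells. There are at most $(K+1)s\le S$ jumps. On each cell, the size and the variation of the random term are $O(\alpha K^2\eta)=O(\alpha w)$. Hence $\sup|\theta-\theta^*|+\mathrm{TV}(\theta)\lesssim\alpha+r$. For small $\alpha$ and $r_1$, all the curves lie in $\mathscr C(S,\infty)$ and have total variation at most $\tau$.

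*Step 2: removing the nonlinear term.* In (17) we now have $Z=\sum_JZ_J$, where $Z_J$ is supported on $J$ and is $O(\delta)$. The $Z_J$ are independent. They have mean zero under both priors, because $\mathrm EN=1$, $\mathrm E\zeta=\iota$ and $g_1(\bar X)\mathrm E\Gamma=-y_J$.

Let $\theta^\iota$ be the curve (20) without its random term, and put $\mathsf F=\partial_xF(\bar X,\theta^\iota)$. This matrix function is bounded and nonrandom. Since $|X-\bar X|\lesssim\delta\le w$,

$$Q(t)=\int_0^t\mathsf FQ+\sum_J\int_0^t\mathsf Fe_1Z_J+O(w\delta).$$

The sum has $s\le1/w$ independent centered terms of size $O(w\delta)$. Minkowski's and Gronwall's inequalities, together with (19), give

$$\mathrm E|Q(t)|^2\lesssim w\delta^2\lesssim\alpha^2/n .$$

Under either prior, replacing the mean curve $X$ by $\bar X+Ze_1$ therefore changes the marginal law of the data by $O(\alpha)$ in $L_1$. After this replacement, the data on different cells are independent.

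*Step 3: matching moments on a cell.* Let $\mathbf Z$ be the vector of values of $Z_J$ at the observation times in $J$. By (19), $|\mathbf Z|\le C\alpha\sigma$. We can write

$$\mathbf Z=-\iota\,\mathrm E\mathbf G+\sum_{l=1}^N\zeta_l\mathbf G_l,$$

where $\mathbf G_l$ lists the values of $\alpha\int_{t_J}^t\Gamma_lg_1(\bar X)$ at those times. The moments of $\mathbf Z$ up to order $K$ depend on $N$ only through its first $K$ factorial moments, so we may compute them with a Poisson $N$. The first cumulant is then zero, and the cumulant tensor of order $k\ge2$ is $\mathrm E\zeta^k\,\mathrm E\mathbf G^{\otimes k}$. All joint moments of $\mathbf Z$ up to order $K$ thus agree under the two priors.

Expand the $N(\mathbf Z,\sigma^2I)$ density in $\mathbf Z$ about zero, to degree $K$. Its derivative of order $K+1$ along $\mathbf Z$ is a normal density times a univariate Hermite polynomial. By the Cauchy–Schwarz inequality, this derivative has $L_1$ norm at most $(|\mathbf Z|/\sigma)^{K+1}\sqrt{(K+1)!}$. The Taylor remainder therefore has $L_1$ norm at most $(C\alpha)^{K+1}$, and the Taylor polynomial has the same expectation under both priors.

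Summing over cells, the two product laws are at distance at most $2s(C\alpha)^{K+1}$. Since $s\le2^K$, this is $O(\alpha)$ once $C\alpha\le1/2$.

*Step 4: conclusion.* If $n\le p<\infty$, replace each curve by $\theta(\lfloor pt\rfloor/p)$. This increases neither the number of jumps nor the total variation. It moves the curve by $O(1/n)$ in $L_1$, the solution by $O(1/n)$ uniformly, and the law of the data by $O(n^{-1/2})$.

For small $\alpha$ and large $n$, the two marginal laws are thus at $L_1$ distance at most one, so the two error probabilities of any test sum to at least $1/2$. Under each prior the last coordinate of $\beta$ is nonrandom, and its two versions differ by $\alpha$ throughout $[0,r)$. Hence $\mathscr R_\tau\gtrsim\alpha^2r$, which is (8). ∎

### S.6 The upper bound in Corollary 1 when $c$ is free

Put $G=V-V^3/3+R$. By (C), $|G|+|R'|\gtrsim1$. Within a stage, $G'=R'$ wherever $G=0$, and $R''=-G$ wherever $R'=0$. Thus none of $G$, $R'$ and $GR'$ vanishes together with its time derivative on $\mathscr K\times\Theta$.

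Consider a window without jumps. The proof of Lemma 1, applied to $V'=cG$ with $q=\nu=1$, gives

$$\mathrm E(\hat c-c)^2\lesssim\frac1{nw^3(|G|+w)^2}.$$

Next apply the matching step to $cR'+V=a-bR$, with $g=(1,-R)^T$, $D=2$ and

$$\hat z_J=-\hat c\int_J\varphi_J'\hat R+\int_J\varphi_J\hat V .$$

The error in $\hat z_J$ has an additional term $O(|\hat c-c|)$. Inequality (11) reads $|M_Jv|\gtrsim w(|R'|+w)$. By (10), the mean square error of all three estimates is at most a constant times

$$\frac1{nw^5(|G|+w)^2(|R'|+w)^2}\lesssim\frac1{nw^5(|GR'|+w)^2}.$$

The case $j=\nu=1$ of Section S.2 now applies with $q=2$ and $GR'$ in place of $W_0$, and gives (9). ∎

### S.7 Smooth transitions

Let $p\ge n$. By (15), we may take $n$ large. The constructions above for unrestricted jump times use $O(n^{1/3})$ jumps, and their cells are much longer than $1/n$. Replace each curve by the spline of a fixed order whose B-spline coefficients are the values of that curve at consecutive grid points.

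The spline takes values in $\Theta$ and has no larger total variation. It agrees with the original curve outside $O(1/p)$-neighborhoods of the jumps, so it has $O(S)$ nonzero differences on the grid. The separation between hypotheses is preserved up to a constant factor. The solutions move by $O(n^{-2/3})$, and the laws of the data by $O(n^{-1/6})$ in $L_1$. Both lower bounds follow as before. ∎
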